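\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbs}{\mathbb{S}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\garch}{{\rm GARCH}$(1,1)$}

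\begin{document}

\title[Seasonal spikes in the extremogram]
{Seasonal spikes in the extremogram of a bivariate GARCH(1,1) process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matsui and Mikosch found spikes at the lag of one trading day in the
extremograms of 5-minute returns, and stated that a bivariate \garch\
model cannot account for them. We examine this statement for the
limiting extremograms and cross-extremograms of the models covered by
their regular variation result, leaving the innovation law free. Say that
there is a spike at lag $h$ if the value at $h$ is at least the sum of
the values at the other lags in $\{1,\ldots,2h-1\}$. Such spikes are
possible at every lag. The infimum of the tail indices which permit one
is of exact order $h$. If the spike must have height at least
$\delta$, for fixed $\delta\in(0,1/2)$, the exact order is $h^2$. Both
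orders are attained by a cross-extremogram. The lower bounds follow from
two inequalities between different lags whose constants depend on the
model only through its tail index. For very large tail indices we also
construct models in which the extremograms of both components concentrate
on the multiples of a given period, over any given finite range of lags.
\end{abstract}
\maketitle

\section{Spikes in the extremogram and the cross-extremogram}

We study whether a bivariate \garch\ process, which has constant
coefficients and iid innovations, can look seasonal in its extremes. For a
stationary sequence $(X_{1,t},X_{2,t})'$, $t\in\mathbb Z$, Davis and
Mikosch \cite{DM} introduced the \emph{extremograms} ($i=j$) and
\emph{cross-extremograms} ($i\ne j$)
\begin{equation}\label{eq:def}
\rho_{ij}(t)=\lim_{x\to\infty}\P(X_{j,t}>x\mid X_{i,0}>x),\qquad t\ge1 .
\end{equation}
Matsui and Mikosch \cite{MM} gave conditions under which a bivariate
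\garch\ process is regularly varying with some index $\alpha>0$, the
\emph{tail index}, so that these limits exist. We call such a model
\emph{admissible}; the conditions are listed in Section~\ref{sec:model}.
In 5-minute stock returns they observed spikes at lag $78$, one trading
day, and they remarked without proof that this feature is beyond the reach
of a univariate or bivariate \garch\ model \cite[Section 5.4]{MM}.

In the univariate case the remark is correct, because the extremogram is
non-increasing; see Remark~\ref{rem:d}. In the bivariate case its validity
depends on the tail index. Let $\rho$ be one of the four functions
\eqref{eq:def}. We say that $\rho$ has a \emph{spike of height} $\rho(h)$
at lag $h\ge2$ if
\begin{equation}\label{eq:spike}
\rho(h)\ \ge \sum_{1\le t<2h,\ t\ne h}\rho(t).
\end{equation}
Let $\alpha^*(h,\delta)$ be the infimum of the tail indices of the
admissible models in which some $\rho_{ij}$ has a spike of height at least
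$\delta$ at lag $h$. The innovation law is allowed to vary along with the
coefficients. Our main result, Theorem~\ref{thm:main}, shows that as
$h\to\infty$,
\begin{equation}\label{eq:orders}
\alpha^*(h,0)\asymp h\qquad\text{and}\qquad
\alpha^*(h,\delta)\asymp h^2\quad\text{for fixed }0<\delta<1/2 .
\end{equation}

The lower bounds are proved in Section~\ref{sec:bounds}. There we show
that, for $h\ge\alpha+4$, the value $\rho(h)$ is at most a multiple of
$1+\alpha$ times a weighted mean over the earlier lags. It is also at most
a multiple of $\sqrt{1+\alpha}\,\log(2/\rho(h))$ times a weighted mean
over the lags on both sides. For $\alpha\le4$ and $h=78$ the first factor
is below $5.4$. This gives a rigorous form of the remark in \cite{MM} for
tails as heavy as those of return data. Section~\ref{sec:examples}
contains the examples. They show that both powers of $\alpha$ are optimal
for the cross-extremogram, and that the remark fails for the extremograms
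of both components if the tail index is unrestricted. The innovation laws
in the examples are symmetric with all moments finite, but they are built
for the purpose.

Earlier work deals with the evaluation and the decay of the extremogram.
Exponential upper bounds were given in \cite{DM,MM}, and Laurini et al.\
\cite{LFT} developed numerical methods for GARCH$(p,q)$ processes. Damek
et al.\ \cite{DMS} determined the tails for triangular coefficient
matrices with distinct marginal indices, and Mentemeier and Wintenberger
\cite{MW} studied asymptotic independence for diagonal ones. We know of no
earlier comparison between lags which is uniform over bivariate GARCH
models. The closest results seem to be those for phase-type laws. A
phase-type density $g$ of order $N$ has $g(t)/t^{N-1}$ non-increasing (see
O'Cinneide \cite{OC} and He et al.\ \cite{HHHT}), and its coefficient of
variation is at least $N^{-1/2}$ (Aldous and Shepp \cite{AS}). Our two
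inequalities are analogues of these facts for truncated moments of random
matrix products, with the tail index in the role of the order.

\section{Some preliminaries}
\subsection{The bivariate \garch\ model}\label{sec:model}
We use the constant conditional correlation model of Bollerslev \cite{Bo}
with spillover terms, as in \cite{MM}. Let $\bZ_t=(Z_{1,t},Z_{2,t})'$ be
iid, with components of mean zero and variance one. Put
$X_{i,t}=\sigma_{i,t}Z_{i,t}$, where
$\bW_t=(\sigma_{1,t}^2,\sigma_{2,t}^2)'$ satisfies
\begin{equation}\label{eq:sre}
\bW_t=\bA_t\bW_{t-1}+\bB,\qquad
\bA_t=\big(\alpha_{ij}Z_{j,t-1}^2+\beta_{ij}\big)_{i,j=1,2}.
\end{equation}
Here $\alpha_{ij},\beta_{ij}\ge0$ and $\bB$ is a constant vector. We write
$|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm,
$\be_1,\be_2$ for the unit vectors and
$\bbs_+=\{\bw\in\bbr_+^2:|\bw|=1\}$. The model is \emph{admissible} if
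\begin{enumerate}
\item[(A1)] the top Lyapunov exponent
$\gamma=\lim_n n^{-1}\log\|\bA_1\cdots\bA_n\|$ is negative;
\item[(A2)] $\bZ_0$ has a Lebesgue density;
\item[(A3)] $\E[|\bZ_0|^{2p_0}\log^+|\bZ_0|]<\infty$ and
$\E\min_i\big(\sum_j(\bA_1)_{ij}\big)^{p_0}\ge2^{p_0/2}$ for some $p_0>0$;
\item[(A4)] the entries of $\bB$ and, almost surely, those of $\bA_1$ are
positive, and some $\alpha_{ij}$ is positive.
\end{enumerate}
The next result rests on Kesten \cite{Ke}. It is contained in
Proposition~3.2 of \cite{MM}, its proof and the remark following it.

\begin{proposition}\label{prop:MM}
For an admissible model there is a unique $s\in(0,p_0]$ with
\begin{equation}\label{eq:kesten}
\lim_{n\to\infty}\big(\E\|\bA_1\cdots\bA_n\|^s\big)^{1/n}=1 .
\end{equation}
Equation \eqref{eq:sre} has a stationary causal solution, and $\bW_0$ is
regularly varying with $\P(|\bW_0|>x)\sim c_0x^{-s}$ for some $c_0>0$. Its
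spectral vector $\bTh\in\bbs_+$ satisfies $\E\Theta_i^s>0$, $i=1,2$. The
tail index of the process $(X_{1,t},X_{2,t})'$ is $\alpha=2s$.
\end{proposition}

\subsection{A representation of the extremogram}
From now on,
\[
s=\alpha/2,\qquad f(y)=\min(1,y^s),\quad y\ge0,
\]
and $\bTh$ is independent of $(\bZ_t)$. A function $\phi$ on $\bbr_+^2$ is
\emph{$s$-homogeneous} if $\phi(y\bw)=y^s\phi(\bw)$ for $y\ge0$. The
following formulas are standard; compare \cite{DM} and Basrak and Segers
\cite{BS}.

\begin{lemma}\label{lem:rep}
For an admissible model and $t\ge1$,
\begin{equation}\label{eq:formula}
\rho_{ij}(t)=
\frac{\E\big[\min\{(Z_{i,0}^+)^2\Theta_i,\
(Z_{j,t}^+)^2(\bA_t\cdots\bA_1\bTh)_j\}^s\big]}
{\E\big[(Z_{i,0}^+)^{2s}\Theta_i^s\big]}>0 .
\end{equation}
Moreover, $\E\phi(\bA_1\bTh)=\E\phi(\bTh)$ for every continuous
$s$-homogeneous $\phi$.
\end{lemma}

\begin{proof}
Let $\psi\ge0$ be a random continuous $1$-homogeneous function,
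independent of $\bW_0$ and $\bTh$, with $\E\max_{\bbs_+}\psi^s<\infty$.
Then
\[
\P(\psi(\bW_0)>x)/\P(|\bW_0|>x)\to\E\psi(\bTh)^s,\qquad x\to\infty .
\]
Indeed, this holds conditionally on $\psi$ by regular variation, and
dominated convergence applies since $y^s\P(|\bW_0|>y)$ is bounded. The
limit is unchanged if we add to $\psi(\bW_0)$ a variable with finite
$s$th absolute moment. Now $Z_{j,t}^2(\bW_t-\bA_t\cdots\bA_1\bW_0)$ has
such a moment. Applying this to $\min\{X_{i,0}^+,X_{j,t}^+\}^2$ and to
$(X_{i,0}^+)^2$ gives \eqref{eq:formula}. Positivity follows from (A4) and
$\P(Z_{j,0}>0)>0$, $j=1,2$.

If $\psi$ is deterministic and Lipschitz, then
$\psi(\bW_1)-\psi(\bA_1\bW_0)$ is bounded. Stationarity yields
$\E\psi(\bA_1\bTh)^s=\E\psi(\bTh)^s$. The last assertion follows by
linearity and uniform approximation on $\bbs_+$.
\end{proof}

Fix $i,j$ and write $\rho=\rho_{ij}$. Let $\bU$ have the law of
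$(Z_{j,0}^+)^2\be_j$. Let $\bV$ have the law of
$\bA_1\bTh/((Z_{i,0}^+)^2\Theta_i)$ under the probability measure with
density proportional to $(Z_{i,0}^+)^{2s}\Theta_i^s$. Let
$\bG_1,\bG_2,\ldots$ be copies of $\bA_1$, and take all these objects
independent. Then \eqref{eq:formula} reads
\begin{equation}\label{eq:rep}
\rho(t)=\E f(\bU'\bG_1\cdots\bG_{t-1}\bV),\qquad t\ge1 .
\end{equation}

\begin{remark}\label{rem:sets}
Section~\ref{sec:bounds} uses only \eqref{eq:kesten} and \eqref{eq:rep}.
Its results therefore also hold for lower tails, absolute values and
volatilities, for which only the laws of $\bU$ and $\bV$ change. They also
hold if each component is compared with its own quantile, as in the
empirical part of \cite{MM}. This multiplies $\bU$ by $\tau^{-1/s}$, where
$\tau=\lim_{x\to\infty}\P(X_{j,0}>x)/\P(X_{i,0}>x)$.
\end{remark}

\section{Upper bounds for the peaks of the extremogram}\label{sec:bounds}
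In this section $\rho$ is any of the four functions $\rho_{ij}$ of an
admissible model with tail index $\alpha$. For a fixed lag $h$, the
product in \eqref{eq:rep} can be cut at $h$ places:
\begin{equation}\label{eq:cuts}
\bU_a=(\bG_1\cdots\bG_a)'\bU,\qquad
\bV_a=\bG_{a+1}\cdots\bG_{h-1}\bV,\qquad 0\le a\le h-1 .
\end{equation}
Independent copies of $\bU_a$ and $\bV_b$ combine to give the product
which belongs to the lag $h+a-b$. Both proofs show that a definite share
of these new products is large if the original one is.

\subsection{A comparison with the earlier lags}

\begin{theorem}\label{thm:linear}
Let $n=\lceil\alpha/2\rceil$, $N=n+1$ and $c_\alpha=N^{1-\alpha/(2n)}$.
Then $c_\alpha\le2$, and for integers $N<m\le h$,
\begin{equation}\label{eq:linear}
\rho(h)\le\frac{2c_\alpha N}{m(m-N)}\sum_{k=1}^{m-1}(m-k)\,\rho(h-k).
\end{equation}
\end{theorem}

We pass to tensor powers, as is usual in the study of GARCH moments (see
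Ling and McAleer \cite{LM}), and then erase a loop from each path.

\begin{proof}
We have $c_\alpha\le(n+1)^{1/n}\le2$. For $\bu,\bv\in\bbr^2$ put
\[
\check\bu=\Big(\tbinom nk u_1^{n-k}u_2^k\Big)_{0\le k\le n},\qquad
\hat\bv=\big(v_1^{n-k}v_2^k\big)_{0\le k\le n},
\]
so that $(\bu'\bv)^n=\check\bu'\hat\bv$. For a non-negative $2\times2$
matrix $\bG$ there is a unique $N\times N$ matrix $\hat\bG$ with
$\widehat{\bG\bv}=\hat\bG\hat\bv$ for all $\bv$. Its entries are
non-negative and bounded by $C_n\|\bG\|^n$ for a constant $C_n$. The map
$\bG\mapsto\hat\bG$ is multiplicative, and $\hat\bG'\check\bu$ is the
image of $\bG'\bu$ under $\bu\mapsto\check\bu$. Hence
\[
S:=(\bU'\bG_1\cdots\bG_{h-1}\bV)^n
=\sum_{k_0,\ldots,k_{h-1}}\check\bU(k_0)\,\hat\bG_1(k_0,k_1)\cdots
\hat\bG_{h-1}(k_{h-2},k_{h-1})\,\hat\bV(k_{h-1}).
\]
For $0\le a<b<m$ let $S_{ab}$ be the part of this sum in which $k_a=k_b$.
With $\bH=\bG_{a+1}\cdots\bG_b$,
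\[
S_{ab}=\sum_{k=0}^n\check\bU_a(k)\,\hat\bH(k,k)\,\hat\bV_b(k).
\]
Among $m$ indices with $N$ possible values, at least $m(m-N)/(2N)$ pairs
coincide. So $\sum_{a<b}S_{ab}\ge S\,m(m-N)/(2N)$, while $S_{ab}\le S$.
For $\varphi(y)=\min(1,y^{s/n})$ the ratio $\varphi(y)/y$ is
non-increasing. Therefore
\begin{equation}\label{eq:loops}
\sum_{a<b}\E\varphi(S_{ab})\ge\frac{m(m-N)}{2N}\,\E\varphi(S)
=\frac{m(m-N)}{2N}\,\rho(h).
\end{equation}

Next let $\bH_1,\bH_2,\ldots$ be independent copies of $\bH$. A diagonal
entry of a product of non-negative matrices is at least the product of the
corresponding diagonal entries. Thus
\[
\big(\E[\hat\bH(k,k)^{s/n}]\big)^r\le C_n^{s/n}\,
\E\|\bH_1\cdots\bH_r\|^s,\qquad r\ge1,
\]
and \eqref{eq:kesten} gives $\E[\hat\bH(k,k)^{s/n}]\le1$. The objects
$\bU_a,\bH,\bV_b$ are independent. By subadditivity and then concavity of
$y^{s/n}$,
\[
\E[S_{ab}^{s/n}\mid\bU_a,\bV_b]
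\le\sum_{k=0}^n\big(\check\bU_a(k)\hat\bV_b(k)\big)^{s/n}
\le N^{1-s/n}(\bU_a'\bV_b)^s .
\]
It follows that
$\E\varphi(S_{ab})\le c_\alpha\E f(\bU_a'\bV_b)=c_\alpha\rho(h-(b-a))$.
There are $m-k$ pairs with $b-a=k$, so \eqref{eq:loops} gives
\eqref{eq:linear}.
\end{proof}

\begin{remark}\label{rem:d}
The proof applies to a $d$-variate model for which \eqref{eq:kesten} and
\eqref{eq:rep} hold, with $N=\binom{n+d-1}{d-1}$ and
$c_\alpha=N^{1-s/n}$. For $d=1$ and $m=2$ it gives
$\rho(h)\le\rho(h-1)$.
\end{remark}

\subsection{A comparison with the lags on both sides}
If $\rho(h)$ is not very small, the factor of order $\alpha$ can be
replaced by one of order $\sqrt\alpha$. Put $r_\alpha=1+\sqrt{2+\alpha}$.

\begin{theorem}\label{thm:sqrt}
For integers $1\le m\le h$,
\begin{equation}\label{eq:sqrt}
\rho(h)\le87\,r_\alpha\,\log_2\Big(\frac2{\rho(h)}\Big)\,
\frac1{m^2}\sum_{|k|<m}(m-|k|)\,\rho(h+k).
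\end{equation}
\end{theorem}

For the proof let $\epsilon=1/(1+s)$ and
\[
F=\{(\bu,\bv)\in\bbr_+^2\times\bbr_+^2:\bu'\bv>1\},\qquad
F_\epsilon=\{(\bu,\bv)\in\bbr_+^2\times\bbr_+^2:\bu'\bv>1-\epsilon\}.
\]
The square root has the same origin as in the approximation of a planar
convex set by a polygon with $O(\epsilon^{-1/2})$ vertices; see Dudley
\cite{Du}.

\begin{lemma}\label{lem:turan}
Let $\pi$ be a finite measure concentrated on $F$, with total mass $|\pi|$
and marginals $\pi^{(1)},\pi^{(2)}$. Then
$(\pi^{(1)}\otimes\pi^{(2)})(F_\epsilon)\ge|\pi|^2/(2r_\alpha)$.
\end{lemma}

\begin{proof}
Suppose that $(\bu_k,\bv_k)\in F$ for $1\le k\le r$, and that
$(\bu_k,\bv_l)\notin F_\epsilon$ for all $k\ne l$. We claim that
$r\le r_\alpha$. Let $r\ge2$. No $\bv_k$ is dominated componentwise by
another one. So we can order them with first coordinates strictly
increasing and second coordinates strictly decreasing. Apply a positive
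diagonal matrix to the $\bv_k$, and its inverse to the $\bu_k$, so that
the largest value of each coordinate of the $\bv_k$ is $1$.

Let $\bw_k=(\vartheta_k,1-\vartheta_k)'$ be proportional to $\bu_k$. Then
$\bw_k'\bv_k=\max_l\bw_k'\bv_l\ge1/2$, and
$\bw_k'\bv_l\le(1-\epsilon)\bw_k'\bv_k$ for $l\ne k$. Thus
$\bw_k'(\bv_k-\bv_l)\ge\epsilon/2$. Adding these inequalities for
$(k,k+1)$ and $(k+1,k)$, we get
\[
(\vartheta_{k+1}-\vartheta_k)(x_{k+1}-x_k)\ge\epsilon,\qquad
x_k=v_{k,1}-v_{k,2}.
\]
The $x_k$ increase within $[-1,1]$, hence the $\vartheta_k$ increase
within $[0,1]$. The Cauchy--Schwarz inequality gives
$(r-1)\sqrt\epsilon\le\sqrt2$, which is the claim.

We may assume $|\pi|=1$. Take $M$ independent points $(\bu_k,\bv_k)$ with
law $\pi$, and join $k\ne l$ by an edge if $(\bu_k,\bv_l)$ or
$(\bu_l,\bv_k)$ lies in $F_\epsilon$. This graph has independence number
at most $r_\alpha$. By Tur\'an's theorem, a graph with $M$ vertices and
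mean degree $\bar d$ has independence number at least $M/(\bar d+1)$.
Hence
\[
M/r_\alpha-1\le\E\bar d\le2(M-1)\,(\pi^{(1)}\otimes\pi^{(2)})(F_\epsilon).
\]
Now let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
Let $Y$ be an independent variable with $\P(Y>y)=y^{-s}$, $y\ge1$. For
$0\le a<m$ let $\mu_a$ and $\nu_a$ be the laws of $\bU_a$ and $Y\bV_a$;
see \eqref{eq:cuts}. Since $\P(Yy>1)=f(y)$ and $(1-\epsilon)^{-s}\le e$,
\[
(\mu_a\otimes\nu_b)(F)=\rho(h+a-b),\qquad
(\mu_a\otimes\nu_b)(F_\epsilon)\le e\,\rho(h+a-b).
\]
Let $\bar\mu,\bar\nu$ be the averages of the $\mu_a$ and of the $\nu_a$,
and put $\bar\rho=m^{-2}\sum_{|k|<m}(m-|k|)\rho(h+k)$. Then
$(\bar\mu\otimes\bar\nu)(F_\epsilon)\le e\bar\rho$.

Write $\delta=\rho(h)$, $J=\lfloor\log_2(2/\delta)\rfloor\ge1$ and
\[
p_a(\bu)=\nu_a\{\bv:\bu'\bv>1\},\qquad q_a(\bv)=\mu_a\{\bu:\bu'\bv>1\}.
\]
Under $\mu_a\otimes\nu_a$ these variables are independent with mean
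$\delta$. By Markov's inequality their product exceeds $2\delta$ with
probability at most $\delta/2$. Hence
\begin{equation}\label{eq:half}
(\mu_a\otimes\nu_a)\big(F\cap\{p_a(\bu)q_a(\bv)\le2\delta\}\big)
\ge\delta/2 .
\end{equation}
Partition $\bbr_+^2$ into the sets $C_{a,k}=\{2^{-k-1}<p_a\le2^{-k}\}$,
$0\le k\le J-2$, and $C_{a,J-1}=\{p_a\le2^{-(J-1)}\}$. Let $\pi_k$ be the
average over $a$ of the restrictions of $\mu_a\otimes\nu_a$ to
\[
F\cap\{\bu\in C_{a,k},\ q_a(\bv)\le2^{k+2}\delta\}.
\]
If $\bu\in C_{a,k}$ and $p_a(\bu)q_a(\bv)\le2\delta$, then
$q_a(\bv)\le2^{k+2}\delta$. For $k=J-1$ this holds because
$2^{J+1}\delta>1$. So \eqref{eq:half} gives $\sum_k|\pi_k|\ge\delta/2$.

Let $\bar\mu_k$ be the average over $a$ of the restrictions of $\mu_a$ to
$C_{a,k}$. Then $\sum_k\bar\mu_k=\bar\mu$, and by the definitions of $p_a$
and $q_a$,
\[
\pi_k^{(1)}\le2^{-k}\bar\mu_k,\qquad
\pi_k^{(2)}\le2^{k+2}\delta\,\bar\nu .
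\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:turan} now yield
\[
\frac{\delta^2}{8r_\alpha J}\le\sum_{k=0}^{J-1}\frac{|\pi_k|^2}{2r_\alpha}
\le4\delta\sum_{k=0}^{J-1}(\bar\mu_k\otimes\bar\nu)(F_\epsilon)
\le4e\,\delta\bar\rho .
\]
Since $32e<87$, this proves \eqref{eq:sqrt}.
\end{proof}

\section{Bivariate \garch\ processes with spikes}\label{sec:examples}
\subsection{Reduction to discrete innovations}
The spectral vector of an admissible model is rarely explicit. We
therefore compute with discrete innovations and sparse matrices, and
perturb afterwards.

Fix $s>0$. Let $(\zeta_1,\zeta_2)$ be a non-negative random vector with
finitely many values and $\E\zeta_i=1$, and let
$\bA=(\alpha_{ij}\zeta_j+\beta_{ij})$ with non-negative coefficients. A
probability measure $\Lambda$ on $\bbs_+$ is an \emph{eigenmeasure with
eigenvalue} $\kappa$ if
\begin{equation}\label{eq:eigen}
\int\E\phi(\bA\bw)\,\Lambda(d\bw)=\kappa\,\Lambda(\phi)
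\end{equation}
for all continuous $s$-homogeneous $\phi$, where
$\Lambda(\phi)=\int\phi\,d\Lambda$. This is an identity between finite
measures on $\bbs_+$, so it extends to measurable $s$-homogeneous
$\phi\ge0$. We call the discrete model a \emph{skeleton} if exactly one
eigenmeasure has eigenvalue $\kappa\ge1$, and if this one has $\kappa=1$
and $\Lambda(w_i^s)>0$, $i=1,2$. The extremograms of a skeleton are
defined by \eqref{eq:formula}, or equivalently \eqref{eq:rep}, with
$\bTh\sim\Lambda$ and $Z_i=\pm\sqrt{\zeta_i}$. The two signs are fair and
independent of each other and of $(\zeta_1,\zeta_2)$.

\begin{lemma}\label{lem:approx}
For every skeleton there are admissible models with tail index exactly
$2s$ for which the numerators and denominators in \eqref{eq:formula}
converge to those of the skeleton, for all $i,j,t$. Their innovations are
symmetric and have all moments finite.
\end{lemma}

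\begin{proof}
Let $E_1,E_2$ be standard exponential variables, independent of each other
and of everything else. For $0<\eta<1$ put
\[
Z_i^\eta=\pm\sqrt{(1-\eta)\zeta_i+\eta E_i},\qquad
\bA^\eta=\big((\alpha_{ij}+\eta)(Z_j^\eta)^2+\beta_{ij}+\eta\big),
\]
and let $\kappa_\eta$ be the limit in \eqref{eq:kesten} for iid copies of
$\bA^\eta$. Iterating \eqref{eq:eigen} shows that
$\E\|\bA_1\cdots\bA_n\|^s\ge1$ for the skeleton. Since
$\bA^\eta\ge(1-\eta)\bA$ entrywise,
\begin{equation}\label{eq:kappa}
(1-\eta)^s\le\kappa_\eta\le\E\|\bA^\eta\|^s .
\end{equation}
Consider the model with innovations $\bZ^\eta$, matrices
$\kappa_\eta^{-1/s}\bA^\eta$ and $\bB=(1,1)'$. It satisfies
\eqref{eq:kesten}, (A2) and (A4). Every row sum exceeds a fixed multiple
of $E_1$, so (A3) holds for all large $p_0$.

To check (A1), let $0<\vartheta\le1$, and let $\gamma_\vartheta$ be the
Lyapunov exponent obtained when each $E_i$ is replaced by
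$(1+\vartheta)E_i$. This multiplies every entry by at least
$1+\vartheta L$, where
$L=\min_{i,j}(\alpha_{ij}+\eta)\eta E_j/(\bA^\eta)_{ij}\in(0,1]$. Hence
$\gamma_\vartheta\ge\gamma+\vartheta\,\E L/2$. The new law of $(E_1,E_2)$
has relative entropy $2(\vartheta-\log(1+\vartheta))\le\vartheta^2$ with
respect to the old one. By Jensen's inequality and \eqref{eq:kesten},
$s\gamma_\vartheta-\vartheta^2\le0$. For small $\vartheta$ we obtain
$\gamma<0$. So the model is admissible, and its tail index is $2s$.

By Lemma~\ref{lem:rep}, its spectral law $\Lambda_\eta$ satisfies
\eqref{eq:eigen} for $\bA^\eta$ with eigenvalue $\kappa_\eta$. As
$\eta\to0$, dominated convergence gives
$\E\phi(\bA^\eta\bw)\to\E\phi(\bA\bw)$ uniformly on $\bbs_+$. By
\eqref{eq:kappa}, the pairs $(\Lambda_\eta,\kappa_\eta)$ are relatively
compact, and each limit point solves \eqref{eq:eigen} with $\kappa\ge1$.
Thus $\kappa_\eta\to1$ and $\Lambda_\eta\to\Lambda$ weakly. The same
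dominated convergence argument now applies to \eqref{eq:formula}.
\end{proof}

\subsection{A single spike in the cross-extremogram}
The mechanism is a delayed spillover. A rare shock raises the second
volatility, which decays like $\lambda^t$ and meanwhile feeds the first
one. The response $t\lambda^t$ is a broad hump, but the cross-extremogram
sees its $s$th power.

\begin{theorem}\label{thm:cross}
Let $h\ge2$, $\alpha>0$ and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] There is an admissible model with tail index $\alpha$ such
that, with $x_t=(t-1)/(h-1)$,
\[
\big|\rho_{21}(t)-\tfrac12\big(x_te^{1-x_t}\big)^{\alpha/2}\big|
<\varepsilon,\qquad1\le t<2h .
\]
\item[(b)] There is an admissible model with tail index $\alpha$ such that
\[
\rho_{21}(t)\le3\,e^{-\alpha|t-h|/(32h)}\,\rho_{21}(h),\qquad1\le t<2h .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\ell=h-1$. Fix $\lambda\in(0,1)$ and $p\in(0,1]$, and let
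$c=1/(\ell\lambda^\ell)$. For $q\in(0,1)$ define $K>1$ and $b$ by
\[
(1-q)\lambda^s+qK^s=1,\qquad b=pc/(qK).
\]
Let $\xi,\chi$ be independent Bernoulli variables with means $p,q$, and
put $\zeta_1=\xi/p$, $\zeta_2=\chi/q$. Take $\alpha_{11}=p\lambda$,
$\beta_{12}=b\lambda$, $\alpha_{22}=q(K-\lambda)$, $\beta_{22}=\lambda$,
and let the other coefficients vanish. Then
\[
\bA=\begin{pmatrix}\lambda\xi&b\lambda\\0&D\end{pmatrix},\qquad
D=\lambda+(K-\lambda)\chi,\qquad\E D^s=1 .
\]

\emph{This model is a skeleton.} Let $\Lambda$ solve \eqref{eq:eigen} with
$\kappa\ge1$. The choice $\phi=w_1^s\1(w_2=0)$ gives
$p\lambda^s\Lambda\{\be_1\}=\kappa\Lambda\{\be_1\}$, so
$\Lambda\{\be_1\}=0$. Then $\phi=w_2^s$ gives $\kappa=1$. Let $R$ have the
law of $w_1/(bw_2)$ under the normalized measure $w_2^s\Lambda(d\bw)$.
Equation \eqref{eq:eigen} says that this law is stationary for the random
map
\[
R\mapsto\lambda(\xi R+1)/D
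\]
when $(\xi,D)$ is drawn from $\widetilde\P=D^s\,\P$. Since
$\widetilde\E(\lambda/D)^s=\lambda^s<1$, the stationary law exists and is
unique. It is dominated by the law of
$\sum_{k\ge1}\prod_{l\le k}(\lambda/D_l)$, so its $s$th moment is bounded
uniformly in $q$. Conversely, this law defines an eigenmeasure with
eigenvalue $1$ through $\Lambda(\phi)=\mathrm{const}\cdot\E\phi(bR,1)$,
and $R>0$ almost surely.

\emph{Its cross-extremogram.} In \eqref{eq:rep} with $(i,j)=(2,1)$, the
vector $\bU$ equals $\be_1/p$ with probability $p/2$ and vanishes
otherwise. The change of measure defining $\bV$ forces $\chi=1$, so
\[
\bV=\big(pc\lambda(\xi R+1)/K,\ qK\big)' .
\]
With probability $(1-q)^t$ all of $\bG_1,\ldots,\bG_t$ have $D=\lambda$.
On this event the $(1,1)$ entry of their product is at most $1$. The
$(1,2)$ entry is $b\lambda^t\min(T,t)$, where $T$ is the first index with
$\xi_T=0$, so that $\P(T\ge k)=p^{k-1}$ for $k\ge1$. As $q\to0$, we have
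$K\to\infty$ while $R$ stays tight. Therefore, for $t\ge0$,
\begin{equation}\label{eq:limit}
\rho_{21}(t+1)\to\frac p2\,r(t),\qquad
r(t)=\E f\big(\lambda^{t-\ell}\min(T,t)/\ell\big).
\end{equation}
By Lemma~\ref{lem:approx}, admissible models with tail index $\alpha$ come
arbitrarily close to these limits at any finite set of lags.

\emph{Part} (a). Take $p=1$ and $\lambda=e^{-1/\ell}$. Then $T=\infty$ and
$r(t-1)=(x_te^{1-x_t})^s$.

\emph{Part} (b). Take $\omega=s/(4\ell)$, $p=e^{-\omega}$ and
$\lambda=e^{-1/(4\ell)}$. Clearly $r(\ell)\ge p^{\ell-1}$. Write
$t=\ell+u$ and $\Delta=T-\ell$. From $y\le e^{y-1}$,
\[
r(\ell+u)\le\E\min\big(1,\ e^{-\omega u+4\omega\min(\Delta,u)}\big).
\]
For all real $y$ we have $\P(\Delta\ge y)\le p^{\ell-1}e^{-\omega y}$ and
\[
\E[e^{4\omega\Delta};\Delta<y]
\le p^{\ell-1}(1-p)\sum_{k\in\mathbb Z,\,k<y}e^{3\omega k}
\le p^{\ell-1}e^{3\omega y}.
\]
If $u\le0$, splitting at $y=u$ gives
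$r(\ell+u)\le2p^{\ell-1}e^{2\omega u}$. If $u>0$, splitting at $y=u/4$
gives $r(\ell+u)\le2p^{\ell-1}e^{-\omega u/4}$. In both cases
$r(\ell+u)\le2e^{-\omega|u|/4}r(\ell)$. Since $\omega/4\ge\alpha/(32h)$,
a close enough approximation has the stated property.
\end{proof}

\subsection{A seasonal pattern in both extremograms}
For this example we arrange that, among the products of two matrices, one
periodic word grows fastest. Such pairs are familiar from the theory of
the joint spectral radius; see Bousch and Mairesse \cite{BM} and Blondel
et al.\ \cite{BTV}.

\begin{theorem}\label{thm:periodic}
Let $h\ge2$, $t_0\ge1$ and $\varepsilon>0$, and put
$\theta=h^{-1}(1-1/h)^{h-1}>1/(eh)$. For every sufficiently large $\alpha$
there is an admissible model with tail index $\alpha$ such that
\[
\big|\rho_{ii}(t)-\tfrac12\theta^{t/h}\,\1(h\text{ divides }t)\big|
<\varepsilon,\qquad i=1,2,\quad1\le t\le t_0 .
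\]
In particular, $\rho_{11}$ and $\rho_{22}$ can have a spike at lag $h$
simultaneously.
\end{theorem}

\begin{proof}
Let $\chi$ be Bernoulli with mean $q=1/h$, and put $\zeta_1=\chi/q$,
$\zeta_2=(1-\chi)/(1-q)$. For $\lambda,d>0$ take $\beta_{11}=\lambda$,
$\alpha_{12}=\alpha_{22}=(1-q)\lambda$, $\alpha_{21}=qd\lambda$, and let
the other coefficients vanish. Then
\[
\bA=\bM:=\lambda\begin{pmatrix}1&1\\0&1\end{pmatrix}\ \text{ if }\chi=0,
\qquad
\bA=\lambda\begin{pmatrix}1&0\\d&0\end{pmatrix}\ \text{ if }\chi=1 .
\]
For $k\ge1$ put $g_k=\lambda^k(1+(k-1)d)$ and
$\bv_k=(g_k,\lambda^kd)'$. The first matrix maps $\bv_k$ to $\bv_{k+1}$.
The second maps every $\bw$ to $w_1\bv_1$.

\emph{Choice of the parameters.} Choose $d>0$ with
$\log(1+(h-1)d)=hd/(1+(h-1)d)$. This is possible since the left-hand side
is the smaller one for small $d$ and the larger one for large $d$. Put
$\lambda_0=(1+(h-1)d)^{-1/h}<1$. The strictly concave function
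$x\log\lambda_0+\log(1+(x-1)d)$, $x\ge1$, vanishes at $h$ together with
its derivative. So for some $\eta>0$,
\[
\lambda_0^k(1+(k-1)d)\le e^{-\eta k}\qquad
\text{for all integers }k\ge1,\ k\ne h .
\]
Given $s$, choose $\lambda$ with $(1-q)\lambda^s<1$ such that
\begin{equation}\label{eq:renewal}
\sum_{k\ge1}q(1-q)^{k-1}g_k^s=1 .
\end{equation}
The left-hand side increases continuously from $0$ to $\infty$ over this
range of $\lambda$. With $y=(\lambda/\lambda_0)^s$, the term $k=h$ equals
$\theta y^h$. Hence $y$ is bounded, and the other terms add up to at most
$\sum_k(ye^{-\eta s})^k$. Therefore, as $s\to\infty$,
\begin{equation}\label{eq:g}
g_h^s\to1/\theta>1,\qquad g_k^s\to0\quad(k\ne h),\qquad\lambda^s\to0 .
\end{equation}

\emph{This model is a skeleton.} Equation \eqref{eq:eigen} reads
$\kappa\Lambda(\phi)=(1-q)\Lambda(\phi\circ\bM)+q\Lambda(w_1^s)\phi(\bv_1)$.
For $\kappa\ge1$ we can iterate it, because $(1-q)^n\|\bM^n\|^s\to0$:
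\[
\Lambda(\phi)=\Lambda(w_1^s)\sum_{k\ge1}\kappa^{-k}q(1-q)^{k-1}\phi(\bv_k).
\]
Thus $\Lambda(w_1^s)>0$. Taking $\phi=w_1^s$ and using \eqref{eq:renewal},
we find $\kappa=1$, and then $\Lambda$ is determined. Conversely, by
\eqref{eq:renewal} the normalized series with $\kappa=1$ is an
eigenmeasure. It has $\Lambda(w_2^s)>0$.

\emph{Its extremograms.} For $i=j=1$ we have $\bV=q\bv_1$, and
$\bU=\be_1/q$ with probability $q/2$. Decomposing according to the gaps
between the times with $\chi=1$, we get
\[
\rho_{11}(t)=\frac12\sum_{r\ge1}\ \sum_{k_1+\cdots+k_r=t}
q^r(1-q)^{t-r}f(g_{k_1}\cdots g_{k_r}).
\]
By \eqref{eq:g}, only a term with all $k_l=h$ survives as $s\to\infty$,
and it contributes $\theta^r/2$ in the limit.

For $i=j=2$, the change of measure gives the direction of $\bv_k$ a weight
proportional to $((1-q)\lambda^s)^k$, and it forces $\chi=0$. So
$\bV=(1-q)\bv_2/(\lambda d)$ with probability tending to $1$. Also,
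$\bU=\be_2/(1-q)$ with probability $(1-q)/2$, and $\bU=\mathbf 0$
otherwise. For these non-zero values the product in \eqref{eq:rep} equals
$g_{k_1}\cdots g_{k_r}\lambda^{k-1}$. Here $r\ge0$ of the $t-1$ matrices
have $\chi=1$, and their positions determine the gaps, with
$k_1+\cdots+k_r+k=t+1$. By \eqref{eq:g}, only the pattern with $k=1$ and
all $k_l=h$ survives. It requires $t=rh$ and has probability
$q^r(1-q)^{t-1-r}$, so its contribution tends to $\theta^r/2$.
Lemma~\ref{lem:approx} completes the proof.
\end{proof}

\section{The smallest tail index compatible with a spike}
We can now prove \eqref{eq:orders}.

\begin{theorem}\label{thm:main}
For $h\ge2$ and $0<\delta<1/2$,
\[
\tfrac25h-4\le\alpha^*(h,0)\le64h,\qquad
\Big(\frac{h}{247\log_2(2/\delta)}\Big)^2-3\le\alpha^*(h,\delta)\le8h^2 .
\]
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:spike} holds. If $h>N$, then \eqref{eq:linear} with
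$m=h$ gives $\rho(h)\le4N\rho(h)/(h-N)$. So in any case
$h\le5N\le5(\alpha/2+2)$, which is the first lower bound. For $m=h$, the
weighted mean in \eqref{eq:sqrt} is at most $2\rho(h)/h$. If
$\rho(h)\ge\delta$, we obtain $h\le174\,r_\alpha\log_2(2/\delta)$. Since
$r_\alpha^2\le2(3+\alpha)$, the second lower bound follows.

For $\alpha=64h$ the model of Theorem~\ref{thm:cross}(b) has a spike,
because $6\sum_{u\ge1}e^{-2u}<1$. Finally,
$\log x+1-x\le-(x-1)^2/4$ for $0<x\le2$. For $\alpha\ge8h^2$ this gives
\begin{equation}\label{eq:gauss}
\sum_{1\le t<2h,\ t\ne h}\big(x_te^{1-x_t}\big)^{\alpha/2}
\le2\sum_{u\ge1}e^{-u^2}<0.8 .
\end{equation}
So for small $\varepsilon$ the model of Theorem~\ref{thm:cross}(a) has a
spike of height at least $\delta$.
\end{proof}

\begin{remark}
The tall spike is not an effect of unequal marginal scales. For the
skeleton of Theorem~\ref{thm:cross}(a), the tail ratio of
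Remark~\ref{rem:sets} is $\tau=c^s\E R^s/(qK^s)$. As $q\to0$, we have
$qK^s\to1-\lambda^s$, and the law of $R$ tends to the one with masses
$(1-\lambda^s)\lambda^{sk}$, $k\ge0$. The $s$th moments converge since
$\widetilde\E(\lambda/D)^{2s}\le\lambda^s$. Hence
$\tau\to\tau_0=\sum_{t\ge1}(x_te^{1-x_t})^s\ge1$, and the use of
componentwise quantiles divides the limit \eqref{eq:limit} by $\tau_0$.
For $\alpha\ge8h^2$ we have $\tau_0<2$, by \eqref{eq:gauss} and the bound
$\log x+1-x\le-(x-1)/4$ for $x\ge2$. So the quantile version can have a
spike of height above $1/4$.
\end{remark}

\begin{remark}
We return to the lag $78$ of \cite{MM}. If $\alpha\le4$, then $N\le3$ and
$c_\alpha N\le3^{3/2}$. For every admissible model with such a tail index,
Theorem~\ref{thm:linear} with $m=h=78$ gives
\[
\rho_{ij}(78)\le5.4\ \frac{\sum_{t=1}^{77}t\,\rho_{ij}(t)}
{\sum_{t=1}^{77}t},\qquad i,j=1,2 .
\]
For $\alpha=3$ the constant can be lowered to $4.1$. This is a statement
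about the limits \eqref{eq:def}. A test based on it would also have to
control the finite threshold and the sampling error. It does not exclude a
small bump on top of a high baseline.
\end{remark}

\begin{remark}
Two questions remain open. We have not determined the order of
$\alpha^*(h,\delta)$ when $\delta$ tends to zero at a subexponential rate
in $h$. Also, the spikes of $\rho_{11}$ and $\rho_{22}$ in
Theorem~\ref{thm:periodic} have height of order $1/h$, and we do not know
whether these two functions can have spikes of fixed height at arbitrarily
large lags.
\end{remark}

\end{document}
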